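# Optimal protocols and the price of determinism under information constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information two parties must reveal to each other if they are not allowed to randomize privately. Information is the internal Shannon information of a protocol under a fixed prior, and the length of protocols is unrestricted. For a single message, determinism is known to cost only a logarithmic additive term. We show that with interaction the cost is exponential, and we find the exponent. Over all finite problems with utilities in $[0,1]$, the information that a deterministic protocol needs to come within a fixed $\varepsilon\in(0,1)$ of the value of $\lambda$ nats is, in the worst case, $\exp\{\lambda/(2\varepsilon)+O(\ln\lambda)\}$ as $\lambda\to\infty$. An exponential gap between private and public coins also holds for a total Boolean function. The private randomness needed to approach the optimal information is not bounded by any function of that information. Finally, we construct a countable problem with unbounded loss that a randomized protocol solves perfectly with eight bits of information, while every deterministic protocol has infinite expected loss or reveals infinite information.

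## 1 Introduction

The starting point of this work is a question of Belavkin [4]: when information is constrained, can a randomized transition be qualitatively better than every deterministic one? He proved strict sub-optimality of deterministic Markov kernels for information functionals with a strictly convex dual. He then gave an example, a Cauchy source with quadratic loss, in which every deterministic kernel has infinite expected loss or can communicate infinite information. He also proposed that such separations bear on the comparison of deterministic and randomized algorithms.

Let us first see what happens for one kernel and one source. The infinite information in the example of [4] is obtained by varying the input distribution. If the Cauchy source is held fixed, then rounding to the nearest integer has finite entropy and bounded error. No other example with one kernel can do better. Indeed, Li and El Gamal [17] proved that if $X$ and $Z$ have mutual information of $I$ bits, then $Z$ is a function of $X$ and of a variable $R$ independent of $X$, with

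$$H(Z\mid R)\le I+\log_2(I+1)+4\quad\text{bits}.$$

If a non-negative loss has finite expectation and $I<\infty$, then almost every value of $R$ gives a deterministic kernel with finite expected loss and finite information.

Algorithms, however, are interactive. Suppose that two parties apply kernels in turn, and that we count what each learns about the other's input. This is the internal information cost [2, 9]. Whether private randomness can be removed cheaply is then known as the reverse Newman problem [10]; see also [19, Section 2.3]. Brody et al. [10] showed that it can be when the number of rounds is bounded. Braverman and Garg [8] found the logarithmic price for one message. For protocols with information $I$ and length $L$, Kozachinskiy [16] obtained the bound $O(\sqrt{IL})$.

The closest earlier result is due to Bauer, Moran and Yehudayoff [3]. They compressed public-coin protocols to about $I^2\log\log L$ bits. They deduced that the private randomness in a protocol of Ganor, Kol and Raz [12] cannot be made public without an exponential cost. This argument needs a bound on the length of the public-coin protocol, whereas information complexity is an infimum over protocols of every length. For external information, which is what an outside observer learns, an exponential gap follows from [13], since the external information of a deterministic protocol is the entropy of its transcript. The internal information of such a protocol can be small even when this entropy is enormous. To our knowledge, no exponential gap between the private-coin and public-coin internal information complexities of a problem has been established.

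We establish it by a direct argument, without compression. The next section fixes the notation. In Section 3 we introduce a search problem and prove one inequality relating success, information and private randomness (Theorem 1). It gives the exponential gap, and it shows that the randomness required can grow without bound while the information stays fixed. In Section 4 we determine the worst-case price of determinism for finite problems with bounded utility, up to a polynomial factor (Theorem 2). We then obtain the infinite separation sought in [4], for a fixed countable source and an unbounded loss (Theorem 3). In Section 5 we transfer the exponential gap to a total Boolean function (Theorem 4). The paper ends with a discussion of the results and their limits.

## 2 Preliminaries

From now on logarithms are natural, and $\|\cdot\|$ denotes total variation distance, with values in $[0,1]$.

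### 2.1 Protocols and optimal value functions

A *problem* consists of a prior distribution of inputs $(X,Y)$ on a countable set, a set of decisions, and a utility $u(a,x,y)$. Alice receives $X$ and Bob receives $Y$.

**Definition 1 (Protocol).** A *protocol* is a countable rooted tree in which every non-terminal node belongs to one party. That party selects a child by a Markov kernel from its own input. The process must almost surely reach a terminal node $T$, the *transcript*. Alice then takes a decision, which is a function of $(X,T)$. The protocol is *deterministic* if all its kernels are given by functions.

Requiring only Alice to know the decision makes the lower bounds stronger. The *information* and the *noise* of a protocol are

$$I=I_A+I_B,\qquad I_A=I(T;X\mid Y),\qquad I_B=I(T;Y\mid X),\qquad N=H(T\mid X,Y).$$

The noise is at most the entropy of the private coins used (compare [15]), and it is zero for a deterministic protocol. Note that $H(T\mid X)=I_B+N$.

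The parties may also choose a protocol at random, publicly and independently of the inputs. Information, noise and expected utility are then averaged over this choice. A *public-coin protocol* is such a mixture of deterministic protocols. The inequalities in Theorems 1 and 4 are affine in these quantities, so they pass from single protocols to mixtures.

Following [4], we define the optimal value function

$$\overline u(\lambda)=\sup\{\mathbb E\,u: I\le\lambda\},$$

and we write $\overline u_d(\lambda)$ for the same supremum over deterministic protocols.

### 2.2 Some facts about information in protocols

We recall five standard facts. Each has a symmetric version with the parties exchanged.

**(F1)** The probability of reaching a node $n$ on inputs $(x,y)$ is a product $A_n(x)B_n(y)$. Hence, if $X$ and $Y$ are independent given a variable $O$, they remain independent given $O$ and the event that $n$ is reached. In this case a move of Alice does not change the conditional law of $Y$.

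**(F2)** If $X'$ and $O$ are functions of the inputs, and $X'$ is independent of $Y$ given $O$, then

$$I(T;X'\mid O)\le I(T;X'\mid O,Y)\le I_A .$$

**(F3)** For probability measures $P,Q$, an event $E$ and $\kappa>0$, the Young–Fenchel inequality for the Kullback–Leibler divergence gives

$$\kappa P(E)\le D(P\,\|\,Q)+e^{\kappa}Q(E).$$

**(F4)** For a random table $W$ with entries in a finite alphabet, let $\Delta(W)$ be the divergence of its law from the uniform law. Then $\sum_i\Delta(W_i)\le\Delta(W)$. If a random set $S$ of positions is independent of $W$ and contains each position with probability at most $p$, then

$$\mathbb E_S\,\Delta(W_S)\le p\,\Delta(W).$$

This form of Shearer's inequality follows from the chain rule and $H(W_i\mid W_{S\cap\{j<i\}})\ge H(W_i\mid W_{<i})$. By Pinsker's inequality, the distance of the law of $W$ from uniform is at most $\sqrt{\Delta(W)/2}$.

**(F5)** Suppose that Bob forecasts each move of Alice by any kernel depending on the node and on $Y$. Then $I_A\le\mathbb E\sum\ln(p/\hat p)$. The sum is over Alice's moves, $p$ is the true probability of the move and $\hat p$ is its forecast. Indeed, replacing $P(T\mid Y)$ by another law can only increase $\mathbb E\ln[P(T\mid X,Y)/P(T\mid Y)]$.

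## 3 Information and noise in a search problem

### 3.1 The problem and its randomized solution

Let $\Sigma$ be an alphabet of $q\ge8$ letters, and let $h\ge3^q$. Alice receives tables

$$f=(f_1,\dots,f_h),\qquad f_j:\Sigma^{j-1}\to\Sigma .$$

Bob receives a level $\ell\in\{1,\dots,h\}$, the collection $f_{-\ell}$ of all Alice's tables except $f_\ell$, and a table $g:\Sigma^{\ell-1}\times\Sigma\to\Sigma$. The level and all table entries are uniform and independent. A word $t\in\Sigma^h$ is a *solution* if

$$t_\ell=g\bigl(t_{<\ell},\,f_\ell(t_{<\ell})\bigr).$$

The set $S$ of solutions has $q^{h-1}$ elements, and Alice must output one of them. We call this problem $\mathcal S(q,h)$.

Hiding one constrained level among random ones is the idea of Braverman's task [7], analysed in [13]. Tables shared outside a hidden level are used in [12, 18].

**Proposition 1 (Randomized solution).** *For every divisor $m$ of $h$ there is a protocol that always solves $\mathcal S(q,h)$ and has*

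$$I=2\ln q+\ln m,\qquad N=(h/m-1)\ln q .$$

*Proof.* Bob announces $\ell \bmod m$. Then, for $j=1,\dots,h$, Alice announces $s_j=f_j(t_{<j})$ and Bob announces $t_j$. He takes $t_\ell=g(t_{<\ell},s_\ell)$. At the other levels congruent to $\ell$ he takes a uniformly random letter, and at the remaining levels a fixed letter.

The resulting word is a solution, and $N$ has the stated value. Given $Y$, the only further uncertainty is the uniform letter $s_\ell$, so $H(T\mid Y)=N+\ln q$. Given $X$, the residue of $\ell$ is uniform and the $h/m$ letters in its class are independent and uniform. Hence $H(T\mid X)=N+\ln q+\ln m$. ∎

For $m=1$, Bob's random letters conceal the level completely. We shall show that nothing else can do their job.

### 3.2 Guesses made in advance

Consider first a single level. Suppose that Alice fixes, before any communication, a guess of Bob's answer at every position. The next result says that the parties need information of order $q$ to locate a correct guess.

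**Proposition 2 (Locating a correct guess).** *Let $V$ be a finite set. Let Alice hold $f:V\to\Sigma$ and Bob hold $g:V\times\Sigma\to\Sigma$, where these tables are independent and uniformly random. For every protocol, every function $\tau(f,v)\in\Sigma$ and every $v^*=v^*(f,T)\in V$,*

$$P\{g(v^*,f(v^*))=\tau(f,v^*)\}\le\frac{e^2}{q}\bigl[1+I(T;f)+I(T;g)\bigr].$$

*Proof.* Call a statement of the form "$f(v)=s$" or "$g(v,s)=r$" *exposed* at a node if its conditional probability there is at least $e^2/q$. Nothing is exposed at the root. Let $K_f$ and $K_g$ be the numbers of true statements about $f$ and $g$ that are exposed somewhere on the path to $T$. We first show that

$$\mathbb E K_f\le I(T;f),\qquad \mathbb E K_g\le I(T;g).\tag{1}$$

Fix $v$, and let $E_s$ be the event, determined by $T$, that "$f(v)=s$" is exposed somewhere on the path. Decomposing by the first such node gives

$$P(E_s,\ f(v)=s)\ge (e^2/q)\,P(E_s).$$

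Let $a_v$ be the probability that the true statement about $f(v)$ becomes exposed. Under the product of the marginals of $T$ and $f(v)$, this event has probability $\sum_sP(E_s)/q\le e^{-2}a_v$. By (F3) with $\kappa=2$, we get $a_v\le I(T;f(v))$. The entries of $f$ are independent, so summing over $v$ proves the first inequality in (1). The second is proved in the same way.

Now consider three events.

1. The statement "$g(v^*,s)=r$", with $s=f(v^*)$ and $r=\tau(f,v^*)$, is true but is not exposed at $T$.
2. For some $v$, the true statement about $f(v)$ is first exposed at a node $n$ of the path, and the statement "$g(v,s)=r$", with $s=f(v)$ and $r=\tau(f,v)$, is true but is not exposed at $n$.
3. For some $(v,s)$, the true statement about $g(v,s)$ is first exposed at a node $n$ of the path, and the statement "$f(v)=s$" is true but is not exposed at $n$.

By (F1), conditioning on $f$ does not change the law of $g$ at a node. Hence the first event has probability at most $e^2/q$.

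For the second event, fix $v$ and $n$. All its conditions, except the truth of the statement about $g$, are determined by $f$ and by reaching $n$. Given these, that statement is true with probability less than $e^2/q$. Summing over $v$ and $n$ bounds the probability by $(e^2/q)\,\mathbb EK_f$. Symmetrically, the third event has probability at most $(e^2/q)\,\mathbb EK_g$.

It remains to check that a correct guess implies one of these events. Suppose that the guess at $v^*$ is correct and the first event fails. Then the true statement about $g(v^*,f(v^*))$ is first exposed at some node $n$, which must follow a move of Bob. If the true statement about $f(v^*)$ is not exposed at $n$, the third event occurs. Otherwise it was already exposed at the parent of $n$, by (F1). Its first exposure then precedes $n$, and the second event occurs. Adding the three bounds and using (1) completes the proof. ∎

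### 3.3 The main inequality

A protocol with little information and little noise has a transcript that Alice can nearly predict. Since she does not know the level $\ell$, her prediction at that level is a guess made in advance.

**Theorem 1 (Information and noise).** *Let $q\ge8$ and $h\ge3^q$. Every protocol for $\mathcal S(q,h)$, of any length, satisfies*

$$P\{\text{Alice outputs a solution}\}\le\frac1q\Bigl(8+9I+\frac{3^q}{h}N\Bigr).$$

*Proof.* We may assume that $I$ and $N$ are finite. Let $t$ be Alice's output. For a word $v$ of length $j-1$, let $\tau(f,v)$ be a most probable value of $t_j$ given $f$ and $t_{<j}=v$. Choose it arbitrarily if the condition has probability zero. Call level $j$ *irregular* if $t_j\ne\tau(f,t_{<j})$, and let $K$ be the number of irregular levels.

An irregular letter has conditional probability at most $1/2$. Thus $K\ln2\le-\ln P(t\mid f)$, and

$$\mathbb EK\le\frac{H(T\mid X)}{\ln2}\le\frac{I+N}{\ln 2}.$$

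The level $\ell$ is uniform and independent of $X$. Apply (F3) to the joint law of $\ell$ and $(X,T)$ and to the product of their marginals. The divergence is $I(T;\ell\mid X)$, and under the product law $\ell$ is irregular with probability $\mathbb EK/h$. Therefore

$$\kappa\,P\{\ell\text{ is irregular}\}\le I(T;\ell\mid X)+\frac{e^\kappa(I+N)}{h\ln2}.\tag{2}$$

We take $\kappa=q$, and note that $e^q/\ln2\le3^q$.

If $t$ is a solution and $\ell$ is regular, then $g(v^*,f_\ell(v^*))=\tau(f,v^*)$ for $v^*=t_{<\ell}$. Given $W=(\ell,f_{-\ell})$, the parties hold the independent uniform tables $f_\ell$ and $g$. Applying Proposition 2 for each value of $W$ and averaging gives

$$P\{t\in S,\ \ell\text{ is regular}\}\le\frac{e^2}{q}\bigl[1+I(T;f_\ell\mid W)+I(T;g\mid W)\bigr].\tag{3}$$

By independence and the chain rule,

$$I(T;f_\ell\mid W)\le I_A,\qquad I(T;g\mid W)\le I(T;g\mid X,\ell)=I_B-I(T;\ell\mid X).$$

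Combining (2) and (3), we obtain

$$q\,P\{t\in S\}\le e^2(1+I)+\frac{3^q}{h}(I+N).$$

Since $3^q\le h$ and $e^2<8$, the theorem follows. ∎

**Corollary 1 (Necessity of private randomness).** *Let $q\ge8$ and $h\ge3^q$. The problem $\mathcal S(q,h)$ can be solved without error with information $2\ln q$. Among protocols that succeed with probability at least $1/2$:*

1. *every deterministic or public-coin protocol has $I\ge(q-16)/18$;*
2. *every protocol with $I\le(q-32)/36$ has $N\ge qh/(4\cdot3^q)$.*

In the second statement we may fix a large $q$ and let $h\to\infty$. The optimal information then stays below the constant $2\ln q$. Yet unbounded private randomness is needed even to reach the exponentially larger value $(q-32)/36$.

**Remark 1.** If $1+N<h$, we may take $\kappa=\ln[h/(1+N)]$ in (2). Success with probability $1/2$ then forces

$$1+I\ge c\min\Bigl\{q,\ \ln\frac{h}{1+N}\Bigr\}$$

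for an absolute constant $c>0$. Proposition 1 shows that this logarithmic dependence on the noise is the right one.

## 4 The price of determinism

### 4.1 Bounded utilities

**Definition 2 (Price of determinism).** Let $\Lambda_\varepsilon(\lambda)$ be the infimum of all $\lambda'$ such that

$$\overline u_d(\lambda')\ge\overline u(\lambda)-\varepsilon$$

for every problem with finite input and decision sets and with $0\le u\le1$.

**Theorem 2 (Sharp exponent).** *For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ such that, for all sufficiently large $\lambda$,*

$$c\,\lambda^{-1}e^{\lambda/(2\varepsilon)}\le\Lambda_\varepsilon(\lambda)\le C\,\lambda^{4}e^{\lambda/(2\varepsilon)}.$$

*The same bounds hold for public-coin protocols in place of deterministic ones.*

The upper bound refines the exponential compression scheme of Braverman [6], using a Poisson representation as in [17].

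*Proof.* *Lower bound.* Put $p=\varepsilon(1+1/\lambda)$ and $q=\lfloor e^{\lambda/(2p)}\rfloor$. With probability $p$ the parties receive an instance of $\mathcal S(q,3^q)$, and the utility is the indicator of success. Otherwise both receive a blank symbol, and the utility is $1$.

Proposition 1 gives utility $1$ with information $2p\ln q\le\lambda$. Both parties see whether the input is blank, so a protocol with information $\lambda'$ has information at most $\lambda'/p$ on the non-blank part. By Theorem 1, a deterministic or public-coin protocol therefore has expected utility at most

$$1-p+\frac{8p+9\lambda'}{q}.$$

This reaches $1-\varepsilon$ only if $9\lambda'\ge\varepsilon q/\lambda-8$. Since $\lambda/(2p)\ge(\lambda-1)/(2\varepsilon)$, the lower bound follows.

*Upper bound.* Take a protocol with $I\le\lambda$. For terminal nodes $n$, put

$$\bar A_n(y)=\mathbb E[A_n(X)\mid Y=y],\qquad \bar B_n(x)=\mathbb E[B_n(Y)\mid X=x].$$

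The variables $i_A=\ln[A_T(X)/\bar A_T(Y)]$ and $i_B=\ln[B_T(Y)/\bar B_T(X)]$ have means $I_A$ and $I_B$. Moreover, $\mathbb Ee^{-i_A}\le1$ and $\mathbb Ee^{-i_B}\le1$. Hence the positive parts of $i_A$ and $i_B$ have total mean at most $\lambda+2$. Define

$$m_1=\frac{\lambda+2}{2\varepsilon-10/\lambda},\qquad m_2=\lambda(\lambda+2).$$

For large $\lambda$ we have $0<m_1\le m_2$, and Markov's inequality gives

$$P\{\min(i_A,i_B)>m_1\}\le\varepsilon-5/\lambda,\qquad P\{\max(i_A,i_B)>m_2\}\le1/\lambda.\tag{4}$$

Let the parties share a Poisson process of points $(n,r,s,z)$, where $n$ is a terminal node and $r,s,z>0$. Its intensity is the product of counting and Lebesgue measures. Each point carries an independent uniform label of $\lceil\log_2(\lambda^3e^{2m_2})\rceil=O(\lambda^2)$ bits.

Call a point *valid* if $r\le A_n(X)$ and $s\le B_n(Y)$. Let $\omega$ be the valid point with the least $z$. Its coordinate $z$ is exponential with mean $1$. Given the inputs, its node has the law of the transcript, so we denote this node by $T$. Alice and Bob can respectively form the lists

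$$L_A(m)=\{z\le\lambda,\ r\le A_n(X),\ s\le e^m\bar B_n(X)\},$$

$$L_B(m)=\{z\le\lambda,\ r\le e^m\bar A_n(Y),\ s\le B_n(Y)\}.$$

Each list has mean size $\lambda e^m$. A point belonging to a list of each party is valid.

Alice sends the labels of $L_A(m_1)$. Bob marks those that occur in $L_B(m_2)$, and he sends the labels of $L_B(m_1)$. A party whose list to be sent has more than $\lambda^2e^{m_1}$ points stops the protocol instead. If labels do not collide, Alice now knows the set

$$\bigl(L_A(m_1)\cap L_B(m_2)\bigr)\cup\bigl(L_A(m_2)\cap L_B(m_1)\bigr).$$

She takes its point with the least $z$, and decides as the original protocol does at that node. If the set is empty or the protocol was stopped, she decides arbitrarily.

This point is $\omega$ unless one of the two events in (4) occurs, or one of the following does:

- $z(\omega)>\lambda$, which has probability $e^{-\lambda}\le1/\lambda$;
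- a list to be sent is too long, which has probability at most $2/\lambda$;
- two distinct points, one in $L_A(m_2)$ and one in $L_B(m_2)$, share a label. The mean number of pairs of distinct points is $\lambda^2e^{2m_2}$, so this has probability at most $1/\lambda$.

The total probability is at most $\varepsilon$, and so at most $\varepsilon$ of expected utility is lost. Some fixed realization of the labelled process does at least as well as the average. It defines a deterministic protocol that sends $O(\lambda^4e^{m_1})$ bits. Its information is at most twice the entropy of its transcript, and $m_1=\lambda/(2\varepsilon)+O(1)$. ∎

**Remark 2.** The upper bound counts transmitted bits, while the lower bound counts information. Thus $1/(2\varepsilon)$ is also the optimal constant in the exponent for compressing protocols to their information. In particular, Theorem 1 gives a short proof that information and communication can be exponentially far apart, which was first shown by Ganor, Kol and Raz (see [12]).

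### 4.2 Qualitative example

We can now obtain the phenomenon described in [4], with one source and one measure of information for all competitors.

**Theorem 3 (Infinite separation).** *There is a problem with countable input sets and a real-valued utility $u\le0$, unbounded below, such that:*

1. *some protocol has $\mathbb Eu=0$ and information $8\ln2$;*
2. *every protocol with $\mathbb Eu>-\infty$ has $I=\infty$ or $N=\infty$.*

*In particular, every deterministic or public-coin protocol has $\mathbb Eu=-\infty$ or reveals infinite information.*

*Proof.* Choose $i\ge3$ with probability $2^{2-i}$. Give both parties the value of $i$ and their parts of an instance of $\mathcal S(q,3^q)$ with $q=2^i$. The utility is $0$ for a solution and $-2^{i-2}$ otherwise.

Proposition 1 gives utility $0$ with information

$$\sum_{i\ge3}2^{2-i}\cdot2i\ln2=8\ln2 .$$

For an arbitrary protocol or mixture, let $\varepsilon_i$, $I_i$ and $N_i$ be its error probability, information and noise given $i$. Then $\mathbb Eu=-\sum_i\varepsilon_i$. If this is finite, then $\varepsilon_i\le1/2$ for all large $i$. For these $i$, Theorem 1 gives $9I_i+N_i\ge2^{i-1}-8$. Since both parties know $i$,

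$$9I+N=\sum_{i\ge3}2^{2-i}(9I_i+N_i)=\infty .\qquad∎$$

## 5 Application: deterministic and randomized computation of a Boolean function

The problem $\mathcal S(q,h)$ has many solutions, and its prior makes the parties' tables agree. We now show that the gap persists for a problem with a one-bit answer defined on all pairs of inputs.

**Theorem 4 (Separation for a total function).** *For every $k\ge3$ there is a total Boolean function $G$ of two inputs from finite sets with the following properties.*

1. *One protocol computes $G$ with error at most $2^{-k}$ on every pair of inputs, and it has information $O(k)$ under every prior.*
2. *There is a prior under which every deterministic or public-coin protocol, of any length, errs with probability at least $\frac12-5(1+I)\,2^{-k/4}$.*

Thus error $1/3$ without private coins requires $I\ge2^{k/4}/30-1$.

### 5.1 The function

Let $q=2^k$ and $h=3^q$, and let $\Sigma$ be the field with $q$ elements. The first part of Alice's input is $\xi=(f,\alpha,\varphi)$, where $\alpha,\varphi:\Sigma^h\to\Sigma$. The first part of Bob's input is $\zeta=(\ell,f',g,\gamma)$. Here $f'=(f'_j)_{j\ne\ell}$ consists of arbitrary tables of the same shapes as $f_{-\ell}$, and $\gamma:\Sigma^h\times\Sigma\to\Sigma$. The set $S$ is defined by $(f,\ell,g)$ as before. For $\theta\in\Sigma$, let $\Pi_\theta(\xi,\zeta)$ be the predicate

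$$f'=f_{-\ell}\quad\text{and}\quad\varphi(t)+\gamma(t,\alpha(t))=\theta\ \text{ for all }t\in S .$$

Let $\mathcal M$ be the space of matrices over $\mathbb F_2$ with rows indexed by the values of $\xi$ and columns by those of $\zeta$. Let $E_{\xi\zeta}$ denote the matrix units. Alice also receives $C:\Sigma\to\mathcal M$, and Bob receives $C':\Sigma\to\mathcal M$. We put $G=1$ if and only if, for some $\theta$,

$$\Pi_\theta(\xi,\zeta)\ \text{ holds}\quad\text{and}\quad C(\theta)+C'(\theta)=E_{\xi\zeta}.\tag{5}$$

The use of a shared certificate to make a function total is due to Gavinsky [14], building on [1, 5]. Our certificate is a matrix unit, checked by Freivalds' test [11]. The comparison of a planted and an unplanted prior through Shearer's inequality follows Rao and Sinha [18].

### 5.2 The randomized protocol

*Proof of Theorem 4, part 1.* Alice first draws and announces all the public random objects used below. This reveals no information. The protocol has four stages.

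*Comparing the tables.* For each $j$, take a uniformly random function $\eta_j$ from tables of level $j$ to $\Sigma$, and a uniform $r_j\in\Sigma$. Alice sends $\sum_j\eta_j(f_j)$ and $\sum_jr_j\eta_j(f_j)$. From these Bob can check whether

$$\sum_{j\ne\ell}(r_j-r_\ell)\bigl(\eta_j(f_j)-\eta_j(f'_j)\bigr)=0 .$$

If not, he ends the protocol with answer $0$. The check always passes if $f'=f_{-\ell}$. Otherwise it passes with probability at most $2/q$.

*Finding a solution.* The parties run Proposition 1 with $m=1$. If $s_j\ne f'_j(t_{<j})$ for some $j\ne\ell$, Bob stops at once with answer $0$. Otherwise they obtain $t\in S$.

*Finding $\theta$.* Alice sends $\alpha(t)$ and $\varphi(t)$. Bob replies with $\theta=\varphi(t)+\gamma(t,\alpha(t))$.

*Checking the certificate.* For $3k$ independent pairs of uniform binary vectors $w,w'$, Bob sends $w^{\mathsf T}C'(\theta)w'$ and $w'_\zeta$. Alice checks that

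$$w^{\mathsf T}\bigl(C(\theta)+C'(\theta)\bigr)w'=w_\xi w'_\zeta .$$

If the matrix identity in (5) is false, each check fails with probability at least $1/4$. Finally, the parties exchange the parities of the entries of $C(\theta)$ and $C'(\theta)$ over the positions satisfying $\Pi_\theta$. If the matrix identity is true, the sum of the two parities is the truth value of $\Pi_\theta(\xi,\zeta)$. The answer is $1$ if all checks pass and this sum is $1$.

The protocol is always correct when $G=1$. When $G=0$, it errs with probability at most $(3/4)^{3k}\le2^{-k}$.

All stages but the second send $O(k)$ bits, and they contribute $O(k)$ to (F5) under uniform forecasts. In the second stage, Bob forecasts $s_\ell$ as uniform. At other levels he forecasts $f'_j(t_{<j})$ with probability $1-1/h$, and a uniform letter otherwise. Alice forecasts a stop with probability $1/h$, and a uniform letter otherwise. For either party, the contribution to (F5) is at most

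$$\ln q+h\ln\frac h{h-1}+\mathbf 1\{\text{Bob stops in this stage}\}\ln(hq).$$

On every pair of inputs such a stop has probability at most $2/q$, and $\ln(hq)\le2q$. Hence the information is $O(k)$ under every prior. ∎

### 5.3 The lower bound

*Proof of Theorem 4, part 2.* Under a law $Q$, let $(f,\ell,g)$ be distributed as in $\mathcal S(q,h)$, let $f'=f_{-\ell}$, and let the remaining tables be independent and uniform. Let $\theta$ be a further independent uniform letter, given to neither party. Let $\mathcal E$ be the event that (5) holds for this $\theta$, and put $P=Q(\cdot\mid\mathcal E)$. The prior is $(P+Q)/2$. Note that $G=1$ under $P$, while $Q\{G=1\}\le q/|\mathcal M|\le1/q$.

It is enough to consider a deterministic protocol with information $I$. We append Alice's answer to its transcript. Information is concave in the prior, so the information $J$ of the extended protocol under $Q$ satisfies

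$$J\le2I+\ln2 .$$

We shall show that $T$ has nearly the same law under $P$ and $Q$. Expectations below are taken under $Q$.

*Step 1: Alice cannot name a solution.* Put

$$p=\max_tQ(t\in S\mid f,T),\qquad\sigma=\mathbb Ep,\qquad Y_0=(\ell,f_{-\ell},g).$$

Parties solving $\mathcal S(q,h)$ can draw the additional tables privately, run the protocol, and let Alice output the maximizing word. Averaging the two factors in (F1) shows that this is a protocol in the sense of Definition 1. By (F2), its information is at most $J$. Its noise is

$$H(T\mid f,Y_0)=I(T;X\mid f,Y_0)+I(T;Y\mid X,Y_0)\le J .$$

Theorem 1 therefore gives

$$\sigma\le10(1+J)/q.\tag{6}$$

*Step 2: the relevant entries remain nearly uniform.* Put

$$Z=(f,\alpha,\ell,g,\theta),\qquad U=(\varphi(t))_{t\in S},\qquad U'=(\gamma(t,\alpha(t)))_{t\in S}.$$

Let $\delta_U$ and $\delta_{U'}$ be the distances from uniform of the laws of $U$ and $U'$ given $(Z,T)$.

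Given $(f,\alpha,T)$, the table $\varphi$ is independent of $(\ell,g,\theta)$ by (F1), and each word lies in $S$ with probability at most $p$. The conditional divergence $\Delta(\varphi)$ has mean $I(T;\varphi\mid f,\alpha)\le J$. By (F4) and the Cauchy–Schwarz inequality,

$$\mathbb E\delta_U\le\mathbb E\sqrt{p\,\Delta(\varphi)/2}\le\sqrt{\sigma J/2}.\tag{7}$$

Given $(f,\ell,g,T)$, the table $\gamma$ is independent of $\alpha$, and $\alpha$ has the same law as it has given $(f,T)$. Hence each entry of $\gamma$ is selected for $U'$ with probability at most

$$p'=\max_{t\in S,\ s\in\Sigma}Q(\alpha(t)=s\mid f,T).$$

Since $I(T;\gamma\mid f,\ell,g)\le J$, the same argument gives $\mathbb E\delta_{U'}\le\sqrt{J\,\mathbb Ep'/2}$.

To bound $p'$, take divergences conditionally on $(f,T)$. By (F3) with $\kappa=1$,

$$p'\le\frac eq+\min\Bigl\{1,\ \sum_{t\in S}\Delta(\alpha(t))\Bigr\}.$$

Averaging over $S$, and using (F4) and concavity, we get

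$$\mathbb E[p'\mid f,T]\le\frac eq+\min\{1,\ p\,\Delta(\alpha)\}\le\frac eq+\sqrt{p\,\Delta(\alpha)} .$$

As $\mathbb E\Delta(\alpha)=I(T;\alpha\mid f)\le J$, it follows that

$$\mathbb E\delta_{U'}\le\sqrt{\tfrac J2\bigl(e/q+\sqrt{\sigma J}\bigr)}.\tag{8}$$

Finally, let $\delta_C$ be the distance from uniform of the law of $C(\theta)$ given $(Z,\varphi,T)$. Define $\delta_{C'}$ similarly for $C'(\theta)$ given $(Z,\gamma,T)$. The letter $\theta$ selects one of $q$ entries, independently of the inputs and of $T$. By (F2) and (F4),

$$\mathbb E\delta_C\le\sqrt{J/(2q)},\qquad\mathbb E\delta_{C'}\le\sqrt{J/(2q)}.\tag{9}$$

*Step 3: comparing $P$ with $Q$.* The probability $c_0=Q(\mathcal E\mid Z)=q^{-|S|}/|\mathcal M|$ is constant. Thus $Z$ has the same law under $P$ and $Q$.

Fix $Z$ and a value $n$ of $T$ with positive conditional probability under $Q$. Let $\nu$ and $\nu'$ be the conditional laws of $(\varphi,C(\theta))$ and $(\gamma,C'(\theta))$. These two pairs are independent by (F1), and together with $Z$ they determine whether $\mathcal E$ occurs.

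Define a law $\nu_*$ as follows. Draw $U$ uniformly. Draw the rest of $\varphi$ from its conditional law given $U$ under $\nu$, or arbitrarily if that law is undefined. Draw $C(\theta)$ uniformly and independently. Define $\nu'_*$ in the same way from $U'$, $\gamma$ and $C'(\theta)$. Then $\nu\ll\nu_*$ and $\nu'\ll\nu'_*$. By the triangle inequality,

$$\|\nu-\nu_*\|\le\delta_U+\mathbb E_\nu\delta_C,\qquad\|\nu'-\nu'_*\|\le\delta_{U'}+\mathbb E_{\nu'}\delta_{C'} .$$

Under $\nu_*\otimes\nu'_*$, the event $\mathcal E$ has probability $c_0$, even conditionally on either of the two pairs. Therefore the law $\Gamma=(\nu_*\otimes\nu'_*)(\cdot\mid\mathcal E)$ has marginals $\nu_*$ and $\nu'_*$. We use the inequality $ab\ge\min(a,1)+\min(b,1)-1$ for $a,b\ge0$, as in [14]. It gives

$$\frac{P(T=n\mid Z)}{Q(T=n\mid Z)}=\frac{(\nu\otimes\nu')(\mathcal E)}{c_0}=\mathbb E_\Gamma\Bigl[\frac{d\nu}{d\nu_*}\,\frac{d\nu'}{d\nu'_*}\Bigr]\ge1-\|\nu-\nu_*\|-\|\nu'-\nu'_*\| .$$

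Averaging over $(Z,T)$ and substituting (6)–(9), we find that the laws $P_T$ and $Q_T$ of the transcript satisfy

$$\|P_T-Q_T\|\le\sqrt{\frac{\sigma J}2}+\sqrt{\frac J2\Bigl(\frac eq+\sqrt{\sigma J}\Bigr)}+\sqrt{\frac{2J}q}\le5(1+J)\,q^{-1/4}.$$

The answer is a function of $T$, so the error probability is at least $\frac12\bigl(1-\|P_T-Q_T\|-1/q\bigr)$. With $J\le2I+\ln2$, this is at least $\frac12-5(1+I)q^{-1/4}$. ∎

## 6 Discussion

The question in [4] has different answers for one kernel and for a sequence of kernels. With a fixed source and Shannon information, one kernel can be made deterministic at a logarithmic price, up to a public random choice. In a dialogue the price can be exponential for bounded utilities and infinite for unbounded ones. The reason is visible in Proposition 1. Bob's random letters carry no information, but they hide the one letter that does. Public coins cannot replace them, because Alice would see where Bob departs from the public sequence.

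This agrees with the asymptotic theory, in which information equals the amortized communication of many independent copies [9]. Our results concern one instance, where the cost of derandomization cannot be shared among copies.

The constructions have limits. They use strongly correlated inputs, very large tables, and a number of rounds that is doubly exponential in the randomized information. They are statements about information, and they imply nothing about running time. The exponent in Theorem 2 is optimal, but we do not claim this for the exponent $k/4$ in Theorem 4. It remains to determine the exact price of determinism when the information and the number of rounds are both prescribed.

## References

1. A. Anshu, A. Belovs, S. Ben-David, M. Göös, R. Jain, R. Kothari, T. Lee, M. Santha. Separations in communication complexity using cheat sheets and information complexity. FOCS 2016; arXiv:1605.01142.
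2. B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.* 42 (2013).
3. B. Bauer, S. Moran, A. Yehudayoff. Internal compression of protocols to entropy. RANDOM 2015; ECCC TR14-101.
4. R. V. Belavkin. Optimal measures and Markov transition kernels. *J. Global Optim.* 55 (2013); arXiv:1012.0366.
5. D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. CRYPTO 2019.
6. M. Braverman. Interactive information complexity. *SIAM J. Comput.* 44 (2015).
7. M. Braverman. A hard-to-compress interactive task? Allerton Conference, 2013.
8. M. Braverman, A. Garg. Public vs private coin in bounded-round information. ICALP 2014; ECCC TR13-130.
9. M. Braverman, A. Rao. Information equals amortized communication. *IEEE Trans. Inform. Theory* 60 (2014).
10. J. Brody, H. Buhrman, M. Koucký, B. Loff, F. Speelman, N. Vereshchagin. Towards a reverse Newman's theorem in interactive information complexity. *Algorithmica* 76 (2016), 749–781.
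11. R. Freivalds. Fast probabilistic algorithms. MFCS 1979.
12. A. Ganor, G. Kol, R. Raz. Exponential separation of information and communication for Boolean functions. *J. ACM* 63 (2016).
13. A. Ganor, G. Kol, R. Raz. Exponential separation of communication and external information. STOC 2016.
14. D. Gavinsky. On the quantum communication complexity of total functions. arXiv:2608.18784 (2026).
15. I. Kerenidis, A. Rosén, F. Urrutia. Multi-party protocols, information complexity and privacy. arXiv:1606.06872 (2016).
16. A. Kozachinskiy. On the role of private coins in unbounded-round information complexity. ECCC TR14-062 (2014).
17. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64 (2018).
18. A. Rao, M. Sinha. Simplified separation of information and communication. *Theory of Computing* 14 (2018).
19. O. Weinstein. Information complexity and the quest for interactive compression (a survey). arXiv:1504.06830 (2015).
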